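# A Short Regret Analysis of Low-Complexity Learning for Dynamic Spectrum Access

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniform sampling and GYRO are low-complexity algorithms that learn an assignment of channels to users when the channel statistics are unknown. In each time slot, they draw one candidate matching and compare it with the previous schedule. Kang proved that both have logarithmic regret. In this paper, we derive both theorems, with their explicit constants, from one inequality between consecutive time slots. The proof also sharpens the bounds: a factor equal to the number of non-optimal matchings can be replaced with the number of user-channel pairs, and the additional gap parameter for GYRO is removed.

## I Introduction

In a cognitive radio network, $N$ users share $K$ channels whose qualities are unknown and differ from user to user. Learning the best collision-free assignment is a combinatorial multi-armed bandit (MAB) problem. Logarithmic regret is achieved by giving each user-channel pair an upper confidence bound (UCB) index [1] and scheduling a maximum weighted matching in every slot [2]. Computing that matching is, however, expensive.

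The author of [3] has proposed two cheaper algorithms, uniform sampling and GYRO (see also [4]). Both follow the pick-and-compare approach, which was introduced for queueing networks in [5]. Their logarithmic regret bounds are Theorems 1 and 2 of [3]. In [6], the authors have extended the approach to multi-hop networks, with a bound that is again proportional to the number of matchings. The authors of [7] have added fairness constraints and obtained $\tilde O(\sqrt T)$ regret by tracking how the indices drift between successful picks.

The proof in [3] divides the horizon at the random times when the individual matchings become sufficiently explored. It unrolls a geometric recursion inside each period, and then accounts for the schedules of every matching across the periods. For GYRO, it also estimates how often the greedy matching under the indices differs from the one under the true means, which brings in a second gap parameter.

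In this paper, we avoid these steps with the following observation. Outside $O(\log T)$ exceptional slots in expectation, a non-optimal schedule has a smaller index than every optimal matching. Since it won the comparison, so do *both* of the compared matchings. Hence the previous schedule was already non-optimal, and the new candidate failed to maximize the index. Our contributions are the following.

- We prove both theorems of [3] by summing a single inequality over all time slots. The only concentration result we use is Hoeffding's inequality.
- We replace the factor $|\mathcal M|-1$, where $\mathcal M$ is the set of matchings, with $\min\{NK,|\mathcal M|-1\}$. For $N=5$ and $K=10$, it drops from $30239$ to $50$.
- We remove the second gap parameter, and we allow ties and multiple optimal matchings.

Several ingredients are known. A geometric recursion already appears within each period in [3]. The new step is to run it once over the whole horizon, with the exceptional slots as an additive term. Lemma 1 is the usual UCB counting argument [1, 2, 8]. Lemma 2 corresponds to Lemmas 3 and 6 of [3]. It is a form of the fact that Pareto optimal assignments arise from serial dictatorship [9], and we prove it with Gale's top trading cycle [10].

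Section II fixes the model. Section III proves the general bound and applies it to uniform sampling, Section IV applies it to GYRO, and Section V concludes.

## II System Model

There are $N$ users and $K\ge N$ channels. We call a user-channel pair $(i,k)$ an *edge*. Its reward in slot $t$ is $X_{i,k}(t)\in[0,1]$, with unknown mean $\mu_{i,k}$. The reward matrices are i.i.d. over time and independent of the algorithm's random draws.

A *matching* $\mathbf a=(a_1,\dots,a_N)$ assigns distinct channels to the users, and $\mathcal M$ is the set of all matchings. In slot $t$, the algorithm chooses a schedule $\mathbf x(t)\in\mathcal M$ and then observes the rewards of its $N$ edges.

For weights $\mathbf Y=(Y_{i,k})$, let $V(\mathbf a;\mathbf Y)=\sum_i Y_{i,a_i}$. A matching $\mathbf a^*$ is *optimal* if it maximizes $V(\cdot;\mu)$. Let $\Delta^*_{min}$ and $\Delta^*_{max}$ be the smallest and largest values of $V(\mathbf a^*;\mu)-V(\mathbf a;\mu)$ over non-optimal $\mathbf a$. We assume that a non-optimal matching exists, since otherwise the regret is zero. In particular, $|\mathcal M|\ge2$.

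Let $B_t$ be the event that $\mathbf x(t)$ is non-optimal. As $\mathbf x(t)$ is independent of the rewards of slot $t$, the expected total regret satisfies

$$
\mathcal R(T):=T\,V(\mathbf a^*;\mu)-\mathbb E\Big[\sum_{t=1}^T\sum_{i=1}^N X_{i,x_i(t)}(t)\Big]\le\Delta^*_{max}\sum_{t=1}^T\mathbb P(B_t).\tag{1}
$$

## III Uniform Sampling Algorithm

In this section, we describe the rule that the two algorithms share and bound its regret.

### 3.1 Uniform sampling algorithm

Let $\hat\tau_{i,k}(t)$ count the slots up to $t$ in which edge $(i,k)$ is scheduled. Let $\hat\mu_{i,k}(t)$ be the average of its observed rewards, or any fixed value in $[0,1]$ if there are none. With natural logarithms, the index of the edge is

$$
I_{i,k}(t)=\hat\mu_{i,k}(t-1)+c_{i,k}(t),\qquad c_{i,k}(t)=\sqrt{\frac{(N+1)\log t}{\max\{1,\hat\tau_{i,k}(t-1)\}}}.
$$

Starting from any $\mathbf x(0)\in\mathcal M$, the algorithm draws a candidate $\mathbf m(t)\in\mathcal M$ in each slot and schedules

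$$
\mathbf x(t)\in\underset{\mathbf a\in\{\mathbf m(t),\,\mathbf x(t-1)\}}{\arg\max}\;V(\mathbf a;\mathbf I(t)).\tag{2}
$$

Under *uniform sampling*, $\mathbf m(t)$ is uniform on $\mathcal M$ and independent of the past.

### 3.2 Performance evaluation

Fix a horizon $T\ge1$, and let

$$
L=\frac{4N^2(N+1)\log T}{(\Delta^*_{min})^2},\qquad D=\min\{NK,\,|\mathcal M|-1\}.
$$

**Proposition 1** *Suppose that in every slot $t$, conditionally on slots $1,\dots,t-1$, the candidate $\mathbf m(t)$ maximizes $V(\cdot;\mathbf I(t))$ over $\mathcal M$ with probability at least $p>0$. Then, under rule (2),*

$$
\mathcal R(T)\le\frac{\Delta^*_{max}}{p}\big(D(L+1)+NK\big).
$$

We call a slot exceptional if it is still exploring or if some estimate is inaccurate. Formally, let $E_t=U_t\cup F_t$, where

- $U_t$ is the event that $\mathbf x(t)$ is non-optimal and has an edge with $\hat\tau_{i,k}(t-1)\le L$;
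- $F_t$, for $t\ge2$, is the event that $|\hat\mu_{i,k}(t-1)-\mu_{i,k}|>c_{i,k}(t)$ for at least one of the $NK$ edges. We set $F_1=\emptyset$.

We first count the exceptional slots.

**Lemma 1** $\;\sum_{t=1}^T\mathbb P(E_t)\le D(L+1)+NK.$

*Proof:* Whenever $U_t$ occurs, one of the $NK$ edge counters is incremented from a value at most $L$. This happens at most $L+1$ times per counter. Moreover, on $U_t$ the matching $\mathbf x(t)$ has itself been scheduled at most $L$ times before, which happens at most $L+1$ times per non-optimal matching. Thus $U_t$ occurs in at most $D(L+1)$ slots.

Now let $t\ge2$. An edge with no observations cannot cause $F_t$, because it has $c_{i,k}(t)\ge\sqrt{2\log2}>1$. Each schedule is chosen before its rewards are drawn, so the observations on an edge form an initial segment of an i.i.d. sequence. Hoeffding's inequality [11] states that an average of $s$ i.i.d. variables in $[0,1]$ deviates from its mean by more than $c$ with probability at most $2e^{-2sc^2}$. A union bound over the edges and the sample sizes $1\le s<t$ gives

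$$
\mathbb P(F_t)\le NK\cdot t\cdot 2t^{-2(N+1)}\le 2NKt^{-3}.
$$

The lemma follows from $\sum_{t\ge2}t^{-3}\le\frac12$. ■

*Proof of Proposition 1:* Let $2\le t\le T$, and suppose that $B_t$ occurs but $E_t$ does not. Every edge of $\mathbf x(t)$ then has $\hat\tau_{i,k}(t-1)>L$, and hence $c_{i,k}(t)<\Delta^*_{min}/(2N)$. Also, every edge satisfies $\mu_{i,k}\le I_{i,k}(t)\le\mu_{i,k}+2c_{i,k}(t)$. Therefore, for every optimal $\mathbf a^*$,

$$
V(\mathbf x(t);\mathbf I(t))<V(\mathbf x(t);\mu)+\Delta^*_{min}\le V(\mathbf a^*;\mu)\le V(\mathbf a^*;\mathbf I(t)).
$$

By (2), both $\mathbf x(t-1)$ and $\mathbf m(t)$ have a strictly smaller value of $V(\cdot;\mathbf I(t))$ than every optimal matching. So $B_{t-1}$ occurs, and $\mathbf m(t)$ does not maximize $V(\cdot;\mathbf I(t))$. The first of these events is determined by the past, and the second has conditional probability at most $1-p$. We obtain

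$$
\mathbb P(B_t)\le\mathbb P(E_t)+(1-p)\,\mathbb P(B_{t-1}).\tag{3}
$$

In the first slot all counters are zero, so $B_1=E_1$. Writing $S=\sum_{t=1}^T\mathbb P(B_t)$ and summing (3), we have

$$
S\le\sum_{t=1}^T\mathbb P(E_t)+(1-p)S.
$$

Thus $pS\le D(L+1)+NK$ by Lemma 1, and (1) completes the proof. ■

We now apply the proposition. The second bound below is Theorem 1 of [3].

**Theorem 1** *The regret of uniform sampling satisfies*

$$
\begin{aligned}
\mathcal R_U(T)&\le\Delta^*_{max}\,|\mathcal M|\,\big(D(L+1)+NK\big)\\
&\le\Delta^*_{max}\left((|\mathcal M|-1)(|\mathcal M|+1)\left(\frac{4N^2(N+1)\log T}{(\Delta^*_{min})^2}+1\right)+C_1+C_2\right),
\end{aligned}
$$

*where* $C_1=|\mathcal M|(|\mathcal M|-2)\left(\frac{(|\mathcal M|-1)(|\mathcal M|-2)N\pi^2}{6|\mathcal M|}+1\right)$ *and* $C_2=|\mathcal M|\left(\frac{(|\mathcal M|-1)N\pi^2}{3}+1\right)$.

*Proof:* The indices $\mathbf I(t)$ are determined by the past, so Proposition 1 applies with $p=1/|\mathcal M|$. For the second bound, note that $D\le|\mathcal M|-1$ and $C_1\ge0$, and that $K\le|\mathcal M|\le2(|\mathcal M|-1)$ gives $C_2\ge|\mathcal M|NK$. ■

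## IV Greedy Algorithm in Randomized Orders

In this section, we show that GYRO satisfies the hypothesis of Proposition 1 with $p=1/N!$.

### 4.1 Greedy algorithm

Let $\mathbf Y$ be real weights and $\mathbf o$ an order of the users. Following this order, each user takes a remaining channel of largest weight for that user. Ties are broken by a predefined rule, which may depend on the user and on the earlier choices. We write $greedy^{\mathbf Y}(\mathbf o)$ for the resulting matching.

**Lemma 2** *For every $\mathbf Y$, there is an order $\mathbf o$ such that $greedy^{\mathbf Y}(\mathbf o)$ maximizes $V(\cdot;\mathbf Y)$ over $\mathcal M$.*

*Proof:* We use induction on $N$, the case $N=0$ being trivial. Let $k_i$ be the channel that user $i$ would take if it chose first. Start from any maximum weighted matching.

If some $k_i$ is unused, move that user $i$ to $k_i$. Otherwise, let each user $i$ point to the holder of $k_i$. The pointers contain a cycle, possibly of length one. Move each user $i$ on the cycle to $k_i$, which permutes the channels of these users.

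In both cases we obtain a matching $\mathbf a$ with $a_i=k_i$ for some $i$. No user has lost weight, so $\mathbf a$ is still maximum. Place this user $i$ first, so that it takes $k_i$. By induction, the other users can be ordered so that they form a maximum weighted matching on the other channels. The total weight is then at least $V(\mathbf a;\mathbf Y)$. ■

### 4.2 Greedy algorithm in randomized orders

In slot $t$, *GYRO* draws one of the $N!$ orders $\mathbf o(t)$ uniformly and independently of the past. It then applies rule (2) with $\mathbf m(t)=greedy^{\mathbf I(t)}(\mathbf o(t))$.

### 4.3 Performance evaluation

Two more quantities are needed only to state the bound of [3]. Write $\mathbf a^{\mathbf o}=greedy^\mu(\mathbf o)$. Let $\mathcal O^*$ be the set of orders for which $\mathbf a^{\mathbf o}$ is optimal, so that $1\le|\mathcal O^*|\le N!$ by Lemma 2. Let $\Delta_{min}$ be the minimum of $\Delta^*_{min}$ and all positive differences $\mu_{i,a_i^{\mathbf o}}-\mu_{i,k}$. The second bound below is Theorem 2 of [3].

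**Theorem 2** *The regret of GYRO satisfies*

$$
\begin{aligned}
\mathcal R_{GYRO}(T)&\le\Delta^*_{max}\,N!\,\big(D(L+1)+NK\big)\\
&\le\Delta^*_{max}\left((|\mathcal M|-1)(N!+1)\left(\frac{4N^2(N+1)\log T}{\Delta_{min}^2}+1\right)+C_1'+C_2'\right),
\end{aligned}
$$

*where*

$$
\begin{aligned}
C_1'&=N!\,(|\mathcal M|-2)\left(\frac{(|\mathcal M|-3)N\pi^2}{6}\Big(1+\frac1{N!}\Big)+1\right),\\
C_2'&=\frac{N!}{|\mathcal O^*|}\left(\frac{(|\mathcal M|-1)N\pi^2}{3}\Big(1+\frac{|\mathcal O^*|}{N!}\Big)+1\right).
\end{aligned}
$$

*Proof:* Given the past, Lemma 2 with $\mathbf Y=\mathbf I(t)$ shows that at least one of the $N!$ equally likely orders yields a maximizer of $V(\cdot;\mathbf I(t))$. Proposition 1 with $p=1/N!$ gives the first bound.

Since $D\le|\mathcal M|-1$ and $\Delta_{min}\le\Delta^*_{min}$, the second bound follows once $C_1'+C_2'\ge N!\,NK$. Both constants are nonnegative for every integer $|\mathcal M|\ge2$.

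- If $N\le2$, then $C_2'\ge6N(|\mathcal M|-1)\ge3NK\ge N!\,NK$.
- If $N\ge3$, then $|\mathcal M|\ge K(K-1)\ge K+3$, so $C_1'\ge N!\,(|\mathcal M|-3)N\ge N!\,NK$. ■

## V Conclusion

Both regret theorems of [3] follow, in a sharper form, from inequality (3). The way the candidate is drawn matters only through the probability $p$ that it maximizes the current index. Any other candidate rule with this property therefore satisfies the same bound as exact maximum weighted scheduling ($p=1$), multiplied by $1/p$.
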